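# Isomorphism of Parametric Graph Templates via Reflection Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric graph template describes a possibly exponentially larger graph by nested repetition, and very different templates can describe the same graph. We show that deciding whether two templates without sibling edges instantiate isomorphic graphs is equivalent to ordinary graph isomorphism under polynomial-time Turing reductions. It therefore takes quasi-polynomial time in the size of the templates. This holds for all parameter values, written in binary, and even if the repeated parts overlap instead of being nested. The proof rests on a structure theorem: every finite graph has a canonical description by a subgraph and a finite Coxeter group, and this subgraph has no more vertices than any template for the graph. In contrast, finding a smallest nested template is NP-hard, and isomorphism becomes PSPACE-hard with sibling edges given by circuits.

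## 1 Introduction

A parallel loop program can be rewritten in many ways that leave its execution graph unchanged. Loops can be split, fused, peeled or unrolled. Ben-Nun, Gianinazzi, Hoefler and Oltchik [2] represent such programs by *parametric graph templates* and call two templates *isomorphic* if they generate isomorphic graphs. Their single-source flow algorithm replaces a template by a more convenient isomorphic one. We ask how hard it is to recognize that two templates are isomorphic.

Expanding both templates takes exponential time. Comparing smallest templates does not work either. Consider the 8-cycle whose edges alternate in direction. It is generated by a path on five vertices whose three inner vertices are repeated twice. The ends of this path may be two sources or two sinks. Both templates are smallest among nested ones, and their paths are not isomorphic.

The two templates fold the cycle along different mirror axes, and neither shows the dihedral group that these mirrors generate. Such ambiguity comes from parts that are repeated exactly twice. We cannot expand those parts, because they can be nested to any depth. Instead, we recover all hidden mirrors of the generated graph and fold along all of them.

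### 1.1 Parametric Graph Templates

We use a generalization of the model of [2]. A parametric graph template $\mathcal G$ consists of a *template graph* $G$ with a set $V$ of $n$ vertices, a list of nonempty subsets $T\subseteq V$ called *templates*, and a positive integer *parameter* $P_T$ for each template.

An *address* $a$ chooses an *index* $a_T\in\{1,\dots,P_T\}$ for every $T$. To form the *instantiation* $X$, take a copy $G_a$ of $G$ for every address. Identify two copies $v_a,v_b$ of a vertex $v$ if $a_T=b_T$ for all $T\ni v$, and identify copies of an edge that have the same ends. Thus a vertex of $X$ lies *over* some $v\in V$ and has an index in each template containing $v$. Two vertices are joined exactly if they lie over the ends of an edge and their indices agree in all common templates. We write $\mathbf 1$ for the all-ones address.

We call $\mathcal G$ *nested* if its templates form a laminar family. This case is the model of [2]. We do not need its rule against edges that jump layers.

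### 1.2 Related Work

**Parametric Graph Templates.** The paper [2] solves maximum flow problems without instantiation. Its longer version [3] also finds the templates of an explicit $N$-vertex graph in time $N^{\beta\,\mathrm{polylog}\,N}$, where $\beta$ bounds the number of boundary vertices. We know of no earlier subexponential bound for comparing two templates. Our pinning operation adapts Partial Instantiation from [2]. Overlapping templates are known as *plates* in graphical models [4,13].

**Succinct Isomorphism.** Graph isomorphism (GI) takes quasi-polynomial time [1]. For graphs given by circuits, or even by CNF or DNF formulas, it is PSPACE-hard [6]. For trees given by linear straight-line grammars it is P-complete [10].

**Reflections of Graphs.** Gluing copies of a chamber along a Coxeter group is the basic construction of Tits and Vinberg [7]. Conlon and Lee [5] study graphs built from finite reflection groups by means of *cut involutions* and folding maps. Our reflections are cut involutions with connected sides, and Lemma 4 uses their folding maps. Marc [11] characterizes Cayley graphs of finite Coxeter groups by their mirror symmetries. Splitting a spectrum along one mirror symmetry is classical [12]. We apply this splitting to all mirrors of an arbitrary graph at once.

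### 1.3 Problem Statement

In *Template Isomorphism*, we are given two parametric graph templates with parameters in binary. We must decide whether their instantiations are isomorphic. Isomorphisms preserve edge directions, weights and vertex colors. Sibling edges are excluded until Section 6.

### 1.4 Our Results

We show that the mirror symmetries of any finite graph form a root system inside the eigenspaces of its adjacency matrix. A chamber of this root system gives a *normal form* that determines the graph up to isomorphism. It has the fewest vertices among all descriptions of the graph by a finite Coxeter group, which include all parametric graph templates (Theorem 1). Every finite Coxeter group occurs in some normal form.

Then we compute the normal form of an instantiation from its template, in polynomial time with a GI oracle. Hence Template Isomorphism is polynomial-time Turing equivalent to GI (Theorem 2). The polynomial has large degree, and we do not optimize it.

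Finally, we show that finding a smallest nested template is NP-hard (Theorem 3). We also show that sibling edges given by circuits make isomorphism PSPACE-hard (Theorem 4).

## 2 Preliminaries

**Graphs.** Graphs are finite and directed, with vertex colors and edge labels. Weights, loops and parallel edges are encoded in these. Isomorphism of such graphs reduces to GI by the usual gadgets. Adjacency and connectivity ignore directions and labels.

**Eigenvectors.** Let $A$ be the symmetric 0/1 adjacency matrix of $X$, and let $E_\lambda$ be its eigenspaces. Automorphisms act orthogonally on vectors and commute with $A$. The *level* of a connected vertex set $Z$ is the largest eigenvalue of $A[Z]$. By Perron–Frobenius, this eigenvalue is simple and is the only one with a positive eigenvector. We write $p_Z$ for this unit eigenvector, extended by zero. A connected proper subset of $Z$ has strictly smaller level.

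**Tidy templates.** We call $\mathcal G$ *tidy* if its templates are distinct, connected, and have parameters at least 2. To make it tidy, drop templates with parameter 1, split each template into its connected components, and merge equal templates by multiplying their parameters. This preserves $G$, $X$, the copy $G_{\mathbf 1}$, and nestedness. We assume throughout that $\mathcal G$ is tidy.

**Instances.** For a connected set $C\subseteq V$, let $C(a)$ consist of the vertices over $C$ that agree with $a$ in every template $T\supseteq C$. The sets $T(a)$ are the *instances* of $T$.

**Observation 1.** *The sets $C(a)$ are the connected components of the part of $X$ over $C$.*

*Proof.* Edges over $C$ preserve the index in each $T\supseteq C$. Conversely, $C(a)$ is a union of copies of the connected graph $G[C]$. Two copies whose addresses differ only at some $T\not\supseteq C$ share the vertices over $C\setminus T$. ∎

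**Swaps.** If $a$ and $b$ differ only at $T$, then $T(a)$ and $T(b)$ are *siblings*. Exchanging the indices $a_T$ and $b_T$ on these two sets is an automorphism of $X$, which we call a *swap of $T$*. The group $\Sigma=\prod_T\mathrm{Sym}(P_T)$ acts on $X$ by permuting indices. A transposition of two indices of $T$ is a product of swaps of $T$.

**Root systems.** A *root system* is a finite set of unit vectors that is closed under the orthogonal reflections $s_\alpha$ along its members. These reflections generate a finite Coxeter group $W$. The *components* of a root system are the classes generated by non-orthogonality. We use the following facts [9, Chapters 1 and 2].

- **(R1)** $W$ acts transitively on positive systems, and these can be chosen independently in each component. A positive system determines simple roots, their reflections $S$, and a closed chamber $\Omega$.
- **(R2)** Every orbit meets $\Omega$ exactly once. The stabilizer of a point of $\Omega$ is generated by the simple reflections that fix it. The chamber $w\Omega$ is on the negative side of $s\in S$ exactly if $sw$ is shorter than $w$.
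- **(R3)** The group of a component acts irreducibly on its span.
- **(R4)** In a component of rank at least 3, non-orthogonal roots satisfy $|\langle\alpha,\beta\rangle|\ge\cos(2\pi/5)$. This follows from the classification.

## 3 Templates from Reflection Groups

In this section, $X$ is an arbitrary graph. We first show that its mirror symmetries form a root system. Then we fold $X$ into a chamber.

### 3.1 Mirror Pairs

A *mirror pair* $(L,R)$ consists of two disjoint, nonempty, connected vertex sets with no edge between them, such that some involutive automorphism $r$ exchanges them and fixes all other vertices. We call $L$ and $R$ the *halves* and $r$ a *reflection*. A pair may have several reflections. Every swap is a reflection.

The *root* of the pair is $\alpha=(p_L-p_R)/\sqrt2$. The level of the pair, of its root and of its reflections is the level of $L$.

**Lemma 1.** *Let $r$ be a reflection with halves $L,R$, root $\alpha$ and level $\lambda$.*

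1. *We have $\alpha\in E_\lambda$. The map $r$ acts as $s_\alpha$ on $E_\lambda$ and as the identity on $E_\mu$ for $\mu>\lambda$.*
2. *For $x\in L$, the vector $e_x-e_{rx}$ is orthogonal to $E_\mu$ for $\mu>\lambda$. Its projection to $E_\lambda$ is a positive multiple of $\alpha$. Hence every automorphism that fixes $x$ and $rx$ fixes $\alpha$.*

*Proof.* The space $M=\{f: rf=-f\}$ is invariant under $A$, and its members vanish outside $L\cup R$. Restriction to $L$ identifies $M$ with $\mathbb R^L$. It turns $A$ into $A[L]$, because no edge joins $L$ to $R$. So the largest eigenvalue of $A$ on $M$ is $\lambda$, with eigenspace $\mathbb R\alpha$. Since $r$ is $-1$ on $M$ and $+1$ on $M^\perp$, the first claim follows. For the second, $e_x-e_{rx}$ lies in $M$ and has inner product $2\alpha(x)>0$ with $\alpha$. ∎

Automorphisms permute the roots, and roots of different levels are orthogonal. By Lemma 1, **the set $\Phi$ of all roots of $X$ is a root system**, and each component has a single level.

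**Lemma 2.** *Let $r,r'$ be reflections with roots $\alpha,\beta$. If $r'$ fixes $\alpha$, then $r$ fixes $\beta$ or $\beta$ is supported inside one half of $\alpha$.*

*Proof.* Let $L,R$ be the halves of $\alpha$, and let $L'$ be the positive half of $\beta$. The map $r'$ preserves $L$ and $R$. If some $z\in L'$ lies outside $L\cup R$, then so does $r'z$. Then $r$ fixes both vertices, and it fixes $\beta$ by Lemma 1. Otherwise, the connected set $L'$ lies in $L$ or in $R$, and $r'L'$ lies in the same half. ∎

We write $\Phi_Z$ for the set of roots supported in a vertex set $Z$. The next lemma applies in particular when $Z$ is a half.

**Lemma 3.** *Let $f\in E_\lambda$, and let $Z$ be a connected component of $\{f>0\}$ with no neighbor in $\{f<0\}$. Then $Z$ has level $\lambda$, and $\Phi_Z$ is a union of components of level less than $\lambda$.*

*Proof.* The restriction of $f$ to $Z$ is a positive eigenvector of $A[Z]$, so $Z$ has level $\lambda$. The halves of a root $\beta\in\Phi_Z$ are proper subsets of $Z$ and have smaller level.

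Any reflection of level less than $\lambda$ fixes $f$, so it permutes the components of $\{f>0\}$. It also fixes a vertex of $Z$, since otherwise $Z$ would lie inside one of its halves. Hence it preserves $Z$. The orbit of $\beta$ under the reflections of its component is therefore supported in $Z$. By (R3), this orbit spans the component. ∎

### 3.2 Folding

A *reflection template* consists of a graph $K$, a finite Coxeter system $(W,S)$, and a vertex set $K_s$ of $K$ for each $s\in S$. We say that $s$ *moves* the vertices in $K_s$. The instantiation has one copy of $K$ for each $w\in W$, where $v_w$ and $v_{w'}$ are identified if
$$w^{-1}w'\in W_v:=\langle s\in S: v\notin K_s\rangle .$$
Two reflection templates are *equivalent* if a graph isomorphism and an isomorphism of Coxeter systems match their sets $K_s$.

Parametric graph templates are the special case $K=G$ and $W=\Sigma$. The transposition $(1\,2)$ of $T$ moves the vertices of $T$, and the other adjacent transpositions move nothing.

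**Lemma 4.** *Let $\pi$ map the vertices of a graph $Y$ into the span of a root system with group $W$ and closed chamber $\Omega$. Assume that for every root $\alpha$:*

- *no two adjacent vertices are mapped to strictly opposite sides of $\alpha^\perp$, and*
- *some automorphism $r_\alpha$ of $Y$ satisfies $\pi r_\alpha=s_\alpha\pi$ and fixes every vertex mapped into $\alpha^\perp$.*

*Then $Y$ is isomorphic to the instantiation of $K=Y[\pi^{-1}\Omega]$ with group $W$ and sets $K_s=\{v: s\pi(v)\ne\pi(v)\}$.*

*Proof.* Let $Y_w=Y[\pi^{-1}(w\Omega)]$. These subgraphs cover all vertices. They also cover all edges: by the first assumption, a closed chamber that contains the midpoint of the images of two adjacent vertices contains both images.

For a simple root $\alpha$, define a *fold* that applies $r_\alpha$ to the vertices on the negative side of $\alpha$ and fixes the others. On each $Y_w$, it agrees with $r_\alpha$ or with the identity. By (R2), it maps $Y_w$ isomorphically onto $Y_{w'}$, where $w'$ is the shorter of $w$ and $s_\alpha w$. A round of all folds shortens every $w\neq1$. Sufficiently many rounds thus give a map $\varphi:Y\to K$ that is an isomorphism on every $Y_w$ and satisfies $\pi\varphi=w^{-1}\pi$ there.

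Let $\theta(v_w)$ be the vertex of $Y_w$ that $\varphi$ sends to $v$. If $\theta(v_w)=\theta(v'_{w'})$, then applying $\varphi$ and $\pi$ gives $v=v'$ and $w\pi(v)=w'\pi(v)$. Conversely, if $w\pi(v)=w'\pi(v)$, then $\theta(v_w)$ lies in $Y_{w'}$ and so equals $\theta(v_{w'})$. By (R2), the condition $w\pi(v)=w'\pi(v)$ says that $w^{-1}w'\in W_v$. So $\theta$ is a bijection from the instantiation to $Y$ that maps the copies of $K$ isomorphically onto the graphs $Y_w$. ∎

The automorphisms $r_\alpha$ need not satisfy the relations of $W$. This matters because a mirror pair does not determine its reflection.

### 3.3 The Normal Form

The algorithm will also need normal forms of parts of $X$. Let $Y$ be an induced subgraph of $X$, possibly with additional colors, and let $\Phi'$ be a union of components of $\Phi$. We call $(Y,\Phi')$ *closed* if every reflection with root in $\Phi'$ preserves $\Phi'$ and restricts to an automorphism of $Y$.

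Choose a positive system of $\Phi'$. Let $K$ be the subgraph of $Y$ induced by the vertices at which all positive roots are nonnegative. For a simple root $\alpha$, let $K_{s_\alpha}=\{v\in K:\alpha(v)>0\}$. Discard the components that vanish on $K$, and let $(W,S)$ be the Coxeter system of the others. The resulting reflection template is the *normal form* $N(Y,\Phi')$. We set $N(X)=N(X,\Phi)$.

**Lemma 5.** *If $(Y,\Phi')$ is closed, then $N(Y,\Phi')$ instantiates a graph isomorphic to $Y$. Up to equivalence, it does not depend on the positive system.*

*Proof.* List the components $\Psi_1,\Psi_2,\dots$ of $\Phi'$ by non-increasing level, with groups $W_1,W_2,\dots$. By Lemma 1, a reflection with root $\alpha\in\Psi_j$ acts as $s_\alpha$ on $\Psi_j$ and fixes every root of the earlier components.

Let $Y_0=Y$. Obtain $Y_j$ from $Y_{j-1}$ by keeping the vertices at which the simple roots of $\Psi_j$ are nonnegative. Add to the color of each remaining vertex the set of these roots that are positive on it. The reflections of $\Psi_j$ restrict to automorphisms of $Y_{j-1}$.

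Let $\pi(y)$ be the projection of $e_y$ to the span of $\Psi_j$, so that $\langle\pi(y),\alpha\rangle=\alpha(y)$. By Lemma 4, $Y_{j-1}$ is the instantiation of $Y_j$ with group $W_j$. This isomorphism preserves the colors of $Y_{j-1}$, which record the vertices moved by the earlier simple reflections. By induction, $Y$ is the instantiation of $Y_j$ with group $W_1\times\dots\times W_j$. The last $Y_j$ is $K$. Factors that move no vertex of $K$ do not affect the instantiation.

Now take two positive systems. For $j=1,2,\dots$, apply reflections of $\Psi_j$ to the first system until it agrees with the second on $\Psi_j$. This is possible by (R1) and does not disturb earlier components. The product of these reflections preserves $Y$ and carries one normal form to the other. ∎

**Theorem 1.** *Two graphs are isomorphic if and only if their normal forms are equivalent. No reflection template for a graph $X$, and hence no parametric graph template for $X$, has fewer vertices than $N(X)$.*

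*Proof.* The first claim follows from Lemma 5. For the second, let $X$ be the instantiation of a reflection template with graph $K'$ and group $W'$. Realize $W'$ as a reflection group with closed chamber $\Omega$. Choose $\rho$ in the interior of $\Omega$, and for each $v\in K'$ choose $x_v\in\Omega$ with stabilizer $W'_v$. Set $\pi(v_w)=wx_v$ and $f(z)=\langle\pi(z),\rho\rangle$.

If $z$ is outside the identity copy of $K'$, then $\pi(z)$ is strictly on the negative side of some simple reflection $s$. This $s$ acts on $X$ and fixes the vertices mapped to its hyperplane. No edge crosses that hyperplane. Let $R$ be the component containing $z$ among the vertices on the negative side. Then $(sR,R)$ is a mirror pair, and its root $\alpha$ has $\langle\alpha,f\rangle>0$.

Choose a positive system that contains all roots with $\langle\alpha,f\rangle>0$. Its graph $K$ excludes every such $z$, so it lies inside the identity copy of $K'$. ∎

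**Observation 2.** *Every finite Coxeter system occurs in the normal form of some graph.*

*Proof.* Take a star whose center is moved by all of $S$. For each $s$, give it a leaf of color $s$ that is moved by all generators except $s$. The instantiation $X$ is the subdivided Cayley graph of $(W,S)$. No nontrivial automorphism fixes the center, so the roots that are positive there form a positive system. Its graph $K$ contains the star, and equals it by Theorem 1.

Every generator of the normal form moves the center. Each leaf has degree 2 in $X$, so exactly one generator fixes it. Different leaves have different second neighbors, so they give different generators. Every generator fixes a leaf, since $X$ is connected. Thus the Coxeter system of $N(X)$ has the same colored Cayley graph as $(W,S)$. ∎

## 4 Template Isomorphism

From now on, $X$ is the instantiation of a tidy $\mathcal G$. It may have exponentially many roots, and many of them may not be swaps. We construct polynomially many candidates for mirror pairs and test them by increasing level. Each test compares two normal forms built from roots that are already known.

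### 4.1 Pinning

A template $T$ *encloses* a root $\alpha$ if $\alpha$ is supported inside one instance of $T$. It is *active* for $\alpha$ if the root of some swap of $T$ is not orthogonal to $\alpha$. All instances of $T$ have the same level. This level exceeds that of $\alpha$ in the first case and equals it in the second, so the two cases exclude each other.

**Lemma 6.** *If a swap $\sigma$ of $T$ does not fix a root $\alpha$, then $T$ encloses $\alpha$ or the root of $\sigma$ is not orthogonal to $\alpha$. At most 10 templates are active for $\alpha$.*

*Proof.* Let $\beta$ be the root of $\sigma$. By Lemma 1, its level is at least that of $\alpha$. If the levels are equal, then $s_\beta\alpha\ne\alpha$, so the roots are not orthogonal. If $\beta$ has higher level, the reflections of $\alpha$ fix $\beta$. By Lemma 2, $\alpha$ is then supported in a half of $\beta$, which is an instance of $T$.

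If $T\subsetneq T'$, then $T(a)\subsetneq T'(a)$, and the levels differ. So distinct active templates $T,T'$ are incomparable. A swap of $T'$ then preserves every instance of $T$. Hence the roots of their swaps are orthogonal.

From $k$ active templates we thus get $k$ orthonormal roots that are not orthogonal to $\alpha$. If $k\geq3$, then (R4) and Bessel's inequality give $k\cos^2(2\pi/5)\le1$. Hence $k\le10$. ∎

A *pin* is a pair $(T,i)$ of a template and one of its indices. For a set $\Pi$ of pins, let $\Sigma_\Pi\le\Sigma$ be the subgroup that fixes the pinned indices. Its orbits on the vertices of $X$ are called *cells*. There are at most $2^{|\Pi|}n$ cells.

The cells, with the edges induced from $X$, form the template graph of a new description $\mathcal G^\Pi$ of $X$. Each $T$ becomes the set of cells with an unpinned index in $T$, and its parameter becomes the number of unpinned indices. We number these indices in increasing order, drop empty templates, and make the result tidy.

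**Algorithm: Candidates.** Consider every set $\Pi$ of at most 20 pins with indices at most 3, and every ordered pair $u,v$ of distinct cells.

1. Let $f=\chi_u/|u|-\chi_v/|v|$, where $\chi$ denotes an indicator vector. Find the largest $\lambda$ for which the projection $f_\lambda$ of $f$ to $E_\lambda$ is nonzero.
2. Let $C$ and $D$ be the sets of cells on which $f_\lambda$ is positive and negative, respectively.
3. If $C$ and $D$ are nonempty, connected, and not adjacent to each other, output the *candidate* $(C(\mathbf 1),D(\mathbf 1))$, formed in $\mathcal G^\Pi$.

By Lemma 3, both sets of a candidate have level $\lambda$.

**Lemma 7.** *Let $(L,R)$ be a mirror pair with root $\alpha$ and reflection $r$, and let $x\in L$. Suppose that $x$ has index 1 in all templates enclosing $\alpha$, and that the indices of $x$ and $rx$ in active templates are at most 3. Then $(L,R)$ is a candidate.*

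*Proof.* Let $\Pi$ pin the indices of $x$ and $rx$ in the active templates. By Lemma 6, $|\Pi|\le20$. Consider a transposition of two unpinned indices of a template $T$ that does not enclose $\alpha$. If $T$ is active, the transposition fixes $x$ and $rx$, so it fixes $\alpha$ by Lemma 1. Otherwise it fixes $\alpha$ by Lemma 6.

Let $C$ and $D$ be the sets of cells meeting $L$ and $R$. Both are connected. By the invariance just shown, $L$ consists of all vertices over $C$ that have index 1 in the enclosing templates. The same holds for $R$ and $D$. In the all-ones copy of $\mathcal G^\Pi$, the vertices over $C$ therefore lie in $L$ and those over $D$ lie in $R$. So $C$ and $D$ are disjoint and not adjacent. Edges over $C$ preserve the indices in enclosing templates, so Observation 1 gives $L=C(\mathbf 1)$. Likewise, $R=D(\mathbf 1)$.

Let $u,v$ be the cells of $x,rx$. Then $f$ is the average of $e_x-e_{rx}$ over $\Sigma_\Pi$. Averaging commutes with the projections to eigenspaces. The average of $\alpha$ is positive on $C$, negative on $D$, and zero elsewhere. By Lemma 1, the algorithm finds exactly $C$ and $D$. ∎

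**Computing with candidates.** On vectors that are constant on cells, $A$ acts by an integer matrix of order $O(n)$ whose entries have polynomial length. So the algorithm needs only real root isolation and linear algebra over $\mathbb Q(\lambda)$, which take polynomial time.

Each set of a candidate consists of the vertices in given cells with given indices in given templates. The same is true of its images under $\Sigma$. For two such sets, we refine the cells by both sets of pins and count the common vertices in each cell by a product of parameters. This decides containment and equality.

If a candidate is a mirror pair, we obtain its root up to a positive factor by restricting $f_\lambda$ to the two halves and scaling one half so that the entries sum to zero. The same counting gives inner products of roots of equal level.

### 4.2 Listing Components

A component of $\Phi$ is *large* if it contains the root of a swap of a template with parameter at least 4. Large components can have exponential rank, but they have a simple form.

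**Lemma 8.** *For a large component $\Psi$, there are disjoint sets $J_1,\dots,J_q$, called its members, such that the roots of $\Psi$ are exactly those of the pairs $(J_i,J_j)$ with $i\ne j$. Every set that forms a mirror pair with a member is a member.*

*Proof.* If $(I,J)$ is a mirror pair, then $J$ is a component of $X$ minus the neighbors of $I$. So two different partners $J,J'$ of $I$ are disjoint, and a reflection of $(I,J)$ maps $(I,J')$ to $(J,J')$. Hence being equal or forming a mirror pair is an equivalence relation.

Let $\mathcal J$ be the class of the four or more siblings that make $\Psi$ large. The roots of the pairs in $\mathcal J$ lie in $\Psi$. It suffices to show that any root $\alpha$ that is not orthogonal to all of them is one of them.

Let $r$ be a reflection of $\alpha$ and $x$ a vertex of its positive half. Two of the siblings, $I$ and $I'$, contain neither $x$ nor $rx$. By Lemma 1, their swap fixes $\alpha$, so $\alpha$ is orthogonal to $p_I-p_{I'}$. Thus $r$ fixes this vector, and $rI=I$. Choose $J\in\mathcal J$ with $\langle\alpha,p_J-p_I\rangle\ne0$. Then
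$$p_{rJ}-p_J=s_\alpha(p_J-p_I)-(p_J-p_I)$$
is a nonzero multiple of $\alpha$. Finally, $rJ\in\mathcal J$ because $(rJ,I)$ is a mirror pair. ∎

**Lemma 9.** *Suppose we know which candidates of level less than $\lambda$ are mirror pairs. Given a vertex $z$, we can list in polynomial time the components of level less than $\lambda$ that do not vanish at $z$. Components that are not large are listed root by root. Large components are listed by their members, with each family of siblings as one entry.*

*Proof.* After applying an element of $\Sigma$, we may assume $z\in G_{\mathbf 1}$. Let $\Psi$ be a component that does not vanish on $G_{\mathbf 1}$. By Lemma 3, an instance that contains the support of one root of $\Psi$ contains all their supports. It therefore meets $G_{\mathbf 1}$. This gives:

$(*)$ Every vertex in the support of $\Psi$ has index 1 in every template that encloses a root of $\Psi$.

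If $\Psi$ is not large, the templates active for its roots have parameters at most 3. By Lemma 7, all its roots come from candidates.

Now let $\Psi$ be large, and let $T$ be any template with a swap whose root is in $\Psi$. The templates strictly containing $T$ enclose this root. By $(*)$, the instance $T(\mathbf 1)$ and its siblings are members, and they are the only members with a vertex over $T$.

Call a member *primary* if it meets $G_{\mathbf 1}$. A primary member has no index other than 1 in any such $T$. By Lemma 7, any two primary members form a candidate. So do $T(\mathbf 1)$ and its sibling with index 2.

Let $J$ be a member that is not primary. Take $y\in J$ with the fewest indices different from 1. Let $\sigma$ be a swap, say of $T$, that changes one of these indices to 1. Then $\sigma y\notin J$, so $\sigma$ moves every root with positive half $J$. By $(*)$, $T$ does not enclose these roots. By Lemma 6, the root of $\sigma$ lies in $\Psi$. Hence $J$ is a sibling of the primary member $T(\mathbf 1)$.

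This gives the algorithm. Consider each $T$ with $P_T\ge4$ for which $T(\mathbf 1)$ is a half of a known mirror pair. Collect $T(\mathbf 1)$ and its known partners that meet $G_{\mathbf 1}$. Add the siblings of those that have the form $T'(\mathbf 1)$. This yields the large components, and we keep those that do not vanish at $z$. Every other known root that is nonzero at $z$ lies in a component that is not large. We find that component by closing under non-orthogonality among the known roots. ∎

We can merge the lists of several vertices, since two components coincide exactly if they share a half.

### 4.3 Computing a Normal Form

A vertex set $B$ of $Y$ is a *base* of a closed pair $(Y,\Phi')$ if for every $y\in Y\setminus B$, some root in $\Phi'$ is negative at $y$ and is nonnegative and not identically zero on $B$.

The copy $G_{\mathbf 1}$ is a base of $(X,\Phi)$. Indeed, for $y\notin G_{\mathbf 1}$, take an inclusion-maximal $T$ in which $y$ has an index other than 1. Then $y$ lies in a sibling of $T(\mathbf 1)$, and the root of these two instances is as required.

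**Lemma 10.** *Given a base $B$ and the list of components of $\Phi'$ that do not vanish on $B$, we can compute in polynomial time a graph that encodes $N(Y,\Phi')$. Two such graphs are isomorphic exactly if the normal forms are equivalent.*

*Proof.* Order $B$. Choose a lexicographic positive system in which a root that does not vanish on $B$ is positive exactly if its first nonzero value on $B$ is positive. Since $B$ is a base, $K\subseteq B$. So only the listed components matter.

For a component listed root by root, break the remaining ties by inner products with an ordered list of its roots. A positive root $\alpha$ is simple if $s_\alpha$ makes no other positive root negative. We read the orders of products of simple reflections from their action on the list.

For a large component, order the members by their first vertex in $B$, with those that miss $B$ last. The graph $K$ avoids $J_2,\dots,J_q$. The Coxeter diagram is a path on $q-1$ nodes with all labels 3. Its first node moves $K\cap J_1$, and the other nodes move nothing.

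We now find $K$ and the sets $K_s$ by testing each vertex of $B$. The encoding consists of $K$ and the Coxeter diagram, in distinct colors, with each node $s$ joined to $K_s$. Whenever a component of the diagram is a path with all labels 3 in which only one end node moves any vertices, we keep only that node and color it with the length of the path in binary. This rule is reversible and depends only on the equivalence class. It covers all large components, so the encoding has polynomial size. ∎

### 4.4 Testing a Candidate

Let $(L,R)=(C(\mathbf 1),D(\mathbf 1))$ be a candidate of level $\lambda$. In this subsection, templates and indices refer to its description $\mathcal G^\Pi$. Let $O$ be the set of cells outside $C\cup D$, and let $F$ be the set of vertices over $O$. All neighbors of $L$ and of $R$ lie in $F$. A reflection must fix $F$ pointwise, but $F$ may be too large to give each of its vertices its own color.

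Call a template *outer* if it meets $O$. Every other template is connected and so lies inside $C$ or inside $D$. For a vertex $y\notin F$, let $y^\circ$ be the vertex obtained by resetting its outer indices to 1. Let $L^\circ$ be the subgraph induced by $\{y^\circ:y\in L\}$. Add two items to the color of each of its vertices:

- the set of outer templates that contain its cell, and
- the set of edges between its cell and $O$, each given by direction, label and endpoint in $O$.

Define $R^\circ$ in the same way.

**Lemma 11.** *The pairs $(L^\circ,\Phi_L)$ and $(R^\circ,\Phi_R)$ are closed. Their vertices in the all-ones copy of $\mathcal G^\Pi$ form bases. The candidate is a mirror pair if and only if the two normal forms are equivalent.*

*Proof.* Let $\gamma$ be an automorphism that fixes $F$ pointwise. Every instance of an outer template contains a vertex of $F$, and a swap maps this vertex to another vertex of $F$. By Lemma 1, $\gamma$ fixes the root of the swap and so preserves the instance. Hence $y$ and $\gamma y$ lie over the same outer templates and have the same indices there. They also have the same edges to $F$, which determine the edges from their cells to $O$. So $\gamma$ preserves outer indices and the added colors.

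Applied to the reflections with roots in $\Phi_L$ or $\Phi_R$, this proves closedness, given Lemma 3. If $(L,R)$ is a mirror pair, it also shows that its reflection maps $(L^\circ,\Phi_L)$ isomorphically to $(R^\circ,\Phi_R)$. The normal forms are then equivalent by Lemma 5.

Conversely, equivalent normal forms give an isomorphism $\theta:L^\circ\to R^\circ$ by Lemma 5. For $y\in L$, let $\hat\theta(y)$ be the vertex $\theta(y^\circ)$ with the outer indices of $y$. This is defined because $\theta$ preserves the sets of outer templates. For the same reason, an outer template contains $C$ exactly if it contains $D$. So $\hat\theta$ is a bijection from $L$ to $R$.

Two vertices $y,z\in L$ are joined exactly if $y^\circ,z^\circ$ are joined and $y,z$ agree in their common outer templates. The edge then has the same direction and label. A vertex of $F$ has only outer indices, so its edges to $y$ are determined by the color of $y^\circ$ and the outer indices of $y$. Hence $\hat\theta$ on $L$, its inverse on $R$, and the identity elsewhere form a reflection.

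For the bases, let $y\in L^\circ$ lie outside the all-ones copy. Take a maximal $T$ in which its index is not 1. This $T$ is not outer, so $T\subseteq C$. The instance $T(\mathbf 1)$ and its sibling containing $y$ are connected and meet $L$, so they lie in $L$. Their root is in $\Phi_L$ and is as required. The argument for $R$ is the same. ∎

### 4.5 The Isomorphism Test

**Algorithm: Normal Form.**

1. Make $\mathcal G$ tidy and compute the candidates.
2. Process the candidates $(L,R)$ by increasing level $\lambda$. Using Lemma 9, list the components of level less than $\lambda$ that do not vanish on the bases from Lemma 11. Select those supported in $L$ and those supported in $R$. Encode $N(L^\circ,\Phi_L)$ and $N(R^\circ,\Phi_R)$ using Lemma 10. Record the candidate as a mirror pair if the GI oracle finds the encodings isomorphic.
3. Using Lemmas 9 and 10 with $\lambda=\infty$ and base $G_{\mathbf 1}$, output the encoding of $N(X)$.

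**Theorem 2.** *For parametric graph templates without sibling edges, nested or not, an encoding of the normal form of the instantiation can be computed in deterministic polynomial time with a GI oracle. Template Isomorphism is polynomial-time Turing equivalent to GI and takes time $2^{(\log\ell)^{O(1)}}$ on inputs of length $\ell$.*

*Proof.* There are polynomially many candidates. By Lemma 3, $\Phi_L$ and $\Phi_R$ are unions of components of level less than $\lambda$. So they can be selected by testing one root per component, and step 2 needs only earlier decisions. By Lemma 11 and induction on the level, all decisions are correct. Step 3 therefore encodes $N(X)$.

By Theorem 1, one more oracle call compares two inputs. Babai's algorithm [1] gives the time bound. Conversely, GI is the case in which all parameters are 1. ∎

## 5 Smallest Nested Templates

By Theorems 1 and 2, a GI oracle suffices to find a smallest reflection template. Requiring a nested template forces a choice among conflicting mirrors.

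**Theorem 3.** *Given an explicit weighted graph $X$ and an integer $k$, it is NP-hard to decide whether some nested parametric graph template with at most $k$ vertices instantiates $X$.*

*Proof.* We reduce from independent set in a cubic graph $H$ [8]. Create vertices $(v,i)$ for each vertex $v$ of $H$ and $(e,i,j)$ for each edge $e=uv$, where $i,j\in\{1,2\}$. Add edges from $(u,i)$ and from $(v,j)$ to $(e,i,j)$. Use a separate weight for each incidence of $H$.

An automorphism of $X$ is determined by the set $U$ of those $v$ whose two copies it exchanges. If $U$ contains adjacent vertices $u,v$, then $(u,1)$ and $(u,2)$ are connected through moved vertices. Otherwise, the moved vertices form $2|U|$ components. So the reflections correspond to single vertices of $H$. Their halves have 7 vertices each, and two supports intersect exactly if the two vertices are adjacent.

Consider a tidy nested template for $X$. Every instance is a half. Each half has one partner and properly contains no other half. So all parameters are 2 and the templates are disjoint. They correspond to an independent set $U$, and the template graph has $|V(X)|-7|U|$ vertices. Conversely, an independent set gives such a template: for each of its vertices, delete one half and give the other half parameter 2. ∎

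## 6 Allowing Sibling Edges

A *sibling edge* $(u,v)$ of a template $T$ carries a bijection $g$ of the indices of $T$ [2]. It joins $u$ in instance $j$ to $v$ in instance $g(j)$. Swaps need no longer be automorphisms.

**Theorem 4.** *If the bijections are given by Boolean circuits, Template Isomorphism with sibling edges is PSPACE-hard. This holds even for one repeated vertex with three sibling edges.*

*Proof.* Take a deterministic polynomial-space machine with a step counter, which on acceptance clears its tape and idles until the counter is full. Its configuration graph is a forest of bounded degree. As in [14], walking around each tree defines a polynomial-time computable permutation $g$ of the oriented edges, with one cycle per nontrivial tree. Extend $g$ by the identity to all strings of the same length. Let $a$ and $b$ be oriented edges at the initial and the final accepting configuration. They lie on the same cycle exactly if the machine accepts.

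As indices, use two copies of the domain of $g$ and two extra indices $a^*,b^*$. A sibling edge of weight 1 applies $g$ in both copies. One of weight 2 exchanges $a^*$ with the first copy of $a$. One of weight 3 exchanges $b^*$ with the first copy of $b$ in $\mathcal G_1$, and with the second copy in $\mathcal G_2$. Each bijection fixes all remaining indices.

If $a$ and $b$ lie on different cycles, exchanging the two copies of the cycle of $b$ is an isomorphism. Otherwise, the non-loop edges of weights 2 and 3 lie in one connected component for $\mathcal G_1$ but not for $\mathcal G_2$. The claim follows because PSPACE is closed under complement. ∎

## 7 Conclusion

Without sibling edges, comparing two parametric graph templates is no harder than comparing two explicit graphs, up to polynomial-time Turing reductions. The reason is that every template displays part of one canonical root system of its instantiation.

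We leave open whether the reduction can be made many-one, and whether it extends to arbitrary reflection templates as input. The complexity of isomorphism with sibling edges that are cyclic shifts is also open.
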